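\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\UM}{\mathcal{M}}
\newcommand{\UH}{\mathcal{H}}
\newcommand{\UC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{MPLP++: Optimal Rate of Node-Edge Agreement and a Label Threshold for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{MPLP++: Optimal Rate and a Label Threshold}
\institute{}
\maketitle

\begin{abstract}
Dual block-coordinate ascent is a standard tool for MAP inference in discrete graphical models, and MPLP++ is among its fastest variants on dense graphs. It is known to approach node-edge agreement, but at an unknown rate, and it has been open whether its iterates converge. We answer both questions. The violations of node-edge agreement have an explicitly bounded sum over all iterations, so only $O(1/\eta)$ iterates violate it by $\eta$ or more. This holds for every update that dominates MPLP, and the dependence on $\eta$ is optimal for MPLP++. With two labels the iterates converge to a fixed point. With three labels they can oscillate forever, on a tree and for an open set of costs, in contrast to min-sum diffusion. Finally, we show that clipping one intermediate quantity restores convergence for any number of labels.
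\end{abstract}

\section{Introduction}

Densely connected graphical models arise in pose estimation, bio-imaging and protein folding. Their linear programming (LP) relaxations are usually too large for general-purpose solvers, so the dual is optimized by block-coordinate ascent (BCA). The MPLP++ algorithm of Tourani et al.~\cite{mplppp} does this one edge at a time. It differs from its predecessor MPLP~\cite{mplp} in that it moves as much cost as possible from the edge to the two nodes. In practice this makes it much faster.

BCA need not reach the dual optimum, and its natural target is a necessary optimality condition called node-edge agreement. The main theorem of~\cite{mplppp} states that the violation $\eps(\theta^i)$ of this condition tends to zero along the iterates $\theta^i$ of MPLP++. The proof is by compactness and gives no rate. The same paper names convergence of the reparametrization itself as the desirable stronger property. For min-sum diffusion, both a rate and convergence of the iterates have since been obtained by Vor\'a\v{c}ek and Werner~\cite{vw}, using a potential that controls the length of every step. It turns out that MPLP++ has no such potential, so its rate needs a different argument.

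\paragraph{Contribution}
We show that the violation at any iterate is at most an explicit constant times the dual progress over a fixed number of subsequent iterations. This strengthens $\eps(\theta^i)\to0$ to an explicit bound on $\sum_i\eps(\theta^i)$ (Theorem~\ref{thm:rate}). The edge order may change between iterations, and the update may be any rule that dominates MPLP. On acyclic, two-label and submodular models the rate is geometric.

For general models the bound is sharp in three respects (Theorem~\ref{thm:sharp}). MPLP++ can need $\Omega(1/\eta)$ iterations to reach violation $\eta$, no rate for the last iterate holds uniformly over bounded costs, and the constant has to be exponential in the number of nodes.

We then determine when the iterates converge. They always do with two labels (Theorem~\ref{thm:two}), and they need not with three or more (Theorem~\ref{thm:three}). A clipped version of the update, which still dominates MPLP and leaves no removable cost on the edge, converges in all cases (Theorem~\ref{thm:clip}). Complete proofs are in the appendix.

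\section{Related Work}

Asymptotic local consistency was proved for TRW-S by Kolmogorov~\cite{trws} and for min-sum diffusion by Schlesinger and Antoniuk~\cite{sa}, whose measure of violation is used in~\cite{mplppp} and here. Werner~\cite{werner17} and Werner, Pr\r{u}\v{s}a and Dlask~\cite{relint} extended such results to more general convex problems. None of these works gives a rate. The handshake operation in MPLP++ and the notion of a maximal minorant are due to Shekhovtsov et al.~\cite{dmm}. Their place among BCA methods is described in~\cite{taxonomy}.

The closest work is that of Vor\'a\v{c}ek and Werner~\cite{vw}. They prove that diffusion and max-marginal averaging converge to a fixed point, and that the steps become smaller than $\eta$ within $O(1/\eta)$ iterations. Their constant is also exponential in the model size. They further show that a mid-point rule for coordinate descent can cycle on certain convex problems. MPLP++ is not covered by their analysis, and by Theorem~\ref{thm:three} both of their positive conclusions fail for it. We use their potential in the proofs of Theorems~\ref{thm:two} and~\ref{thm:clip}.

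Several other known ideas enter our proofs. That message passing imitates constraint propagation underlies the asymptotic results above, see in particular~\cite{werner17}, and Theorem~\ref{thm:rate} makes this quantitative. Turning a failed propagation into a dual improvement is the principle of virtual arc consistency~\cite{vac}. The rounding arguments behind Corollary~\ref{cor:geo} are classical, see~\cite{werner07}. A steady drift, like the one in Theorem~\ref{thm:sharp}(a), was exhibited in~\cite{werner17} for coordinate descent on a maximum of affine functions. The halving gadget in Theorem~\ref{thm:sharp}(c) is of the kind used in~\cite{universality}.

\section{Preliminaries}

\paragraph{Notation}
Let $(\V,\E)$ be a simple graph with $\V=\{1,\dots,|\V|\}$ and maximum degree $d\ge1$. Writing $uv\in\E$ implies $u<v$. All nodes share a finite label set $\Y$. A cost vector $\theta\in\R^\I$, where $\I=(\V\times\Y)\cup(\E\times\Y^2)$, consists of finite unary costs $\theta_u(s)$ and pairwise costs $\theta_{uv}(s,t)$. MAP inference asks for a labelling $y\in\Y^\V$ minimizing $\sum_u\theta_u(y_u)+\sum_{uv}\theta_{uv}(y_u,y_v)$. The \emph{excess} $e\in\R^\I$ of $\theta$ is
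\[
e_u(s)=\theta_u(s)-\min\theta_u,\qquad e_{uv}(s,t)=\theta_{uv}(s,t)-\min\theta_{uv}.
\]

\paragraph{Dual Problem}
Messages $\phi_{v\to u}\in\R^\Y$, one for each ordered pair of neighbours, define the reparametrized costs
\[
\theta^\phi_u(s)=\theta_u(s)+\sum_{v}\phi_{v\to u}(s),\qquad
\theta^\phi_{uv}(s,t)=\theta_{uv}(s,t)-\phi_{v\to u}(s)-\phi_{u\to v}(t).
\]
The dual objective and its optimal value are
\[
D(\theta)=\sum_{u\in\V}\min\theta_u+\sum_{uv\in\E}\min\theta_{uv},\qquad D^*=\max_\phi D(\theta^\phi).
\]
A \emph{fractional labelling} $\omega\in\R^\I$ consists of probability distributions $\omega_u$ and $\omega_{uv}$ such that $\omega_{uv}$ has marginals $\omega_u$ and $\omega_v$. It satisfies $D(\theta^\phi)\le\langle\theta^\phi,\omega\rangle=\langle\theta,\omega\rangle$, and hence
\begin{equation}\label{eq:weak}
D^*-D(\theta)\le\langle e,\omega\rangle .
\end{equation}

\section{Dual Block-Coordinate Ascent}

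\subsubsection{Block Coordinate Ascent Updates}
An update of the edge $uv$ forms the table $g(s,t)=\theta_u(s)+\theta_{uv}(s,t)+\theta_v(t)$, chooses new unary costs $\theta'_u,\theta'_v$, and sets $\theta'_{uv}(s,t)=g(s,t)-\theta'_u(s)-\theta'_v(t)$. This is a reparametrization. Put
\[
a(s)=\tfrac12\min_t g(s,t),\qquad b(t)=\tfrac12\min_s g(s,t),\qquad h(t)=\min_s\,[g(s,t)-a(s)].
\]

\noindent$\bullet$ The \texttt{MPLP} update~\cite{mplp} is
\begin{equation}\tag{$\UM$}
\theta'_u=a,\qquad\theta'_v=b .
\end{equation}

\noindent$\bullet$ The \texttt{MPLP++} update~\cite{mplppp} is
\begin{equation}\tag{$\UH$}
\theta'_u(s)=\min_t\,[g(s,t)-h(t)],\qquad\theta'_v=h .
\end{equation}

\noindent$\bullet$ The \texttt{clipped} update, introduced here, replaces $h(t)$ by the point of the interval $[b(t),h(t)]$ nearest to the old cost:
\begin{equation}\tag{$\UC$}
\begin{gathered}
k(t)=\min\{\max\{\theta_v(t),b(t)\},\,h(t)\},\\
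\theta'_u(s)=\min_t\,[g(s,t)-k(t)],\qquad\theta'_v(t)=\min_s\,[g(s,t)-\theta'_u(s)].
\end{gathered}
\end{equation}

\begin{definition}
An update \emph{dominates MPLP} if $\theta'_u\ge a$, $\theta'_v\ge b$ and $\theta'_{uv}\ge0$. It is \emph{maximal} if every row and every column of $\theta'_{uv}$ has minimum $0$.
\end{definition}

\begin{proposition}\label{prop:updates}
The updates $\UM$, $\UH$ and $\UC$ dominate MPLP. The updates $\UH$ and $\UC$ are maximal.
\end{proposition}

An \emph{iteration} updates every edge once. Unless stated otherwise, its order is arbitrary and may differ from that of other iterations. Since updates of disjoint edges commute, this includes the parallel schedules by matchings of~\cite{mplppp}. We write $\theta^i$ for the cost vector after $i$ iterations.

\subsubsection{Message Passing}
The update $\UH$ depends on $g$ only. For any decomposition $g(s,t)=x(s)+c(s,t)+y(t)$, substitution shows that it returns $\theta'_u=x+\mu$ and $\theta'_v=y+\nu$, where
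\begin{equation}\label{eq:msg}
\begin{aligned}
m(s)&=\min_t\,[c(s,t)+y(t)],\\
\nu(t)&=\min_s\,\bigl[c(s,t)+\tfrac12(x(s)-m(s))\bigr],\\
\mu(s)&=\min_t\,[c(s,t)-\nu(t)].
\end{aligned}
\end{equation}

\section{Theoretical Analysis}

\paragraph{Arc-Consistency}
Call a set $\xi\subseteq\I$ \emph{arc-consistent} if it contains a label of every node and, for every edge and each of its two nodes, a label of that node lies in $\xi$ exactly when it occurs in a pair of $\xi$ on that edge.

\begin{definition}[\cite{sa,mplppp}]
The \emph{tolerance factor} of $\theta$ is
\[
\eps(\theta)=\min_{\xi\text{ arc-consistent}}\ \max_{\iota\in\xi}\ e_\iota .
\]
The costs satisfy \emph{node-edge agreement} if $\eps(\theta)=0$.
\end{definition}

\subsection{Rate of Convergence to Node-Edge Agreement}

Let $N=|\V||\Y|$ and $K=4^{dN}$. These numbers do not depend on the costs.

\begin{theorem}\label{thm:rate}
Suppose that every update dominates MPLP, as is the case in \texttt{MPLP++}. Then for every $i\ge0$
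\begin{equation}\label{eq:local}
\eps(\theta^i)\le K\,\bigl(D(\theta^{i+N})-D(\theta^i)\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:sum}
\sum_{i=0}^\infty\eps(\theta^i)\le NK\,\bigl(D^*-D(\theta^0)\bigr),
\end{equation}
and for every $\eta>0$ at most $NK(D^*-D(\theta^0))/\eta$ iterates have $\eps(\theta^i)\ge\eta$.
\end{theorem}

Inequality~\eqref{eq:sum} contains the convergence theorem of~\cite{mplppp}. It also gives $\min_{i\le T}\eps(\theta^i)=o(1/T)$ on each instance. The update rule need not be continuous or deterministic. In the classical cases where agreement implies dual optimality, \eqref{eq:local} yields a geometric rate for the last iterate.

\begin{corollary}\label{cor:geo}
Assume in addition that the graph is acyclic, or that $|\Y|=2$, or that all pairwise costs are submodular for a total order on $\Y$. With $\rho=1-1/(K(|\V|+2|\E|))$,
\[
\eps(\theta^i)/K\ \le\ D^*-D(\theta^i)\ \le\ \rho^{\lfloor i/N\rfloor}\bigl(D^*-D(\theta^0)\bigr).
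\]
\end{corollary}

With three labels and cycles in the graph, the form of Theorem~\ref{thm:rate} cannot be improved.

\begin{theorem}\label{thm:sharp}
Let $|\Y|=3$ and let $\theta^i$ be the iterates of \texttt{MPLP++}.
\begin{itemize}
\item[(a)] There is a graph with $5$ nodes and a fixed edge order such that, for every $\eta\in(0,1)$, some $\theta^0\in[0,1]^\I$ has $\eps(\theta^i)\ge\eta$ for all $i\le4(1/\eta-1)$.
\item[(b)] There are a graph with $7$ nodes, a fixed edge order and a constant $\eta_0>0$ such that, for every $T$, some $\theta^0\in[0,1]^\I$ has $\eps(\theta^T)\ge\eta_0$.
\item[(c)] For every $n\ge1$ there is a model with $3n+1$ nodes and $d\le3$ such that $\eps(\theta^0)=1$ and $D^*-D(\theta^0)\le2^{-n}$.
\end{itemize}
\end{theorem}

For costs in $[0,1]$ we have $D^*-D(\theta^0)\le|\V|+|\E|$. So on the graph of (a), the worst-case number of iterations needed to get below tolerance $\eta$ is $\Theta(1/\eta)$. Part (b) explains why Theorem~\ref{thm:rate} counts the bad iterates and does not say when the last one occurs. By (c), for bounded degree and a bounded number of labels, both at least three, the best constants in~\eqref{eq:local} and~\eqref{eq:sum} are $2^{\Theta(|\V|)}$.

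\subsection{Convergence of the Reparametrization}

We say that a run \emph{converges with finite length} if the norms of the changes that the individual updates make to the costs and messages have a finite sum. Costs and messages then have limits.

\begin{theorem}\label{thm:two}
If $|\Y|=2$, then \texttt{MPLP++} converges with finite length on every graph and for all costs. The limit is a fixed point of every edge update and satisfies node-edge agreement.
\end{theorem}

\begin{theorem}\label{thm:three}
Let $|\Y|=3$. There is a tree with $33$ nodes such that, for every fixed edge order, there is a non-empty open set of initial costs for which the iterates of \texttt{MPLP++} satisfy
\[
\|\theta^{i+1}-\theta^i\|_\infty\ge11\qquad\text{for all }i\ge1 .
\]
The excess vectors do not converge either.
\end{theorem}

Duplicating a label changes none of the minima in $\UH$, so non-convergent instances exist for every $|\Y|\ge3$. Thus \emph{\texttt{MPLP++} converges on all models with label set $\Y$ if and only if $|\Y|\le2$.} The appendix of~\cite{mplppp} contains a lemma asserting convergence to a fixed point, whose proof treats only the dual values. Theorem~\ref{thm:three} shows that it does not extend to the iterates. Our proofs do not use it.

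The oscillation takes place in non-optimal labels, and by Corollary~\ref{cor:geo} the dual value still tends to its optimum. The distinction matters for stopping rules. A test that waits for small message changes may never succeed. A test that waits for small dual progress over $N$ iterations always succeeds, and by~\eqref{eq:local} it bounds the tolerance factor.

Maximality, the property that separates MPLP++ from MPLP, is compatible with convergence.

\begin{theorem}\label{thm:clip}
For every graph, label set and cost vector, the algorithm with update $\UC$ converges with finite length. The limit is a fixed point of every edge update and satisfies node-edge agreement.
\end{theorem}

The update $\UC$ takes five minimizations over the pairwise table, against three for $\UH$. Theorem~\ref{thm:rate} and Corollary~\ref{cor:geo} apply to it as well.

\section{Conclusions and Outlook}

MPLP++ reaches node-edge agreement up to $\eta$ in $O(1/\eta)$ iterations, which is optimal in $\eta$, although from three labels on its iterates need not converge. Two questions remain. Theorem~\ref{thm:sharp}(c) concerns bounds relative to the initial dual gap, and we do not decide whether the iteration count is polynomial in the model size and $1/\eta$ for costs in $[0,1]$. We have also not evaluated the clipped update experimentally.

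\begin{thebibliography}{99}
\bibitem{mplppp} Tourani, S., Shekhovtsov, A., Rother, C., Savchynskyy, B.: MPLP++: Fast, parallel dual block-coordinate ascent for dense graphical models. In: ECCV (2018). arXiv:2004.08227
\bibitem{mplp} Globerson, A., Jaakkola, T.: Fixing max-product: Convergent message passing algorithms for MAP LP-relaxations. In: NIPS (2007)
\bibitem{vw} Vor\'a\v{c}ek, V., Werner, T.: Convergence of some convex message passing algorithms to a fixed point. In: ICML (2024). arXiv:2403.07004
\bibitem{trws} Kolmogorov, V.: Convergent tree-reweighted message passing for energy minimization. IEEE TPAMI 28(10), 1568--1583 (2006)
\bibitem{sa} Schlesinger, M.I., Antoniuk, K.: Diffusion algorithms and structural recognition optimization problems. Cybernetics and Systems Analysis 47, 175--192 (2011)
\bibitem{werner17} Werner, T.: On coordinate minimization of convex piecewise-affine functions. arXiv:1709.04989 (2017)
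\bibitem{relint} Werner, T., Pr\r{u}\v{s}a, D., Dlask, T.: Relative interior rule in block-coordinate descent. In: CVPR (2020)
\bibitem{dmm} Shekhovtsov, A., Reinbacher, C., Graber, G., Pock, T.: Solving dense image matching in real-time using discrete-continuous optimization. arXiv:1601.06274 (2016)
\bibitem{taxonomy} Tourani, S., Shekhovtsov, A., Rother, C., Savchynskyy, B.: Taxonomy of dual block-coordinate ascent methods for discrete energy minimization. In: AISTATS (2020). arXiv:2004.07715
\bibitem{vac} Cooper, M.C., de Givry, S., Sanchez, M., Schiex, T., Zytnicki, M., Werner, T.: Soft arc consistency revisited. Artificial Intelligence 174(7--8), 449--478 (2010)
\bibitem{werner07} Werner, T.: A linear programming approach to max-sum problem: A review. IEEE TPAMI 29(7), 1165--1179 (2007)
\bibitem{universality} Pr\r{u}\v{s}a, D., Werner, T.: Universality of the local marginal polytope. IEEE TPAMI 37(4), 898--904 (2015)
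\end{thebibliography}

\appendix
\section{Formal Proofs}

\subsection{Additional Notation and Basic Properties}

A prime marks a quantity after the update under consideration. For an edge $uv$ let
\[
G_{uv}(s,t)=e_u(s)+e_{uv}(s,t)+e_v(t).
\]
Where the orientation of an edge plays no role, we name its ends in either order, with $G_{vu}(t,s)=G_{uv}(s,t)$ and likewise for other pairwise quantities.

\begin{proof}[of Proposition~\ref{prop:updates}]
We have $a(s)+b(t)\le g(s,t)$. This settles $\UM$ and gives $b\le h$. Take any $k$ with $b\le k\le h$, and put $x(s)=\min_t[g(s,t)-k(t)]$ and $y(t)=\min_s[g(s,t)-x(s)]$. From $a(s)+h(t)\le g(s,t)$ we get $x\ge a$. From $x(s)+k(t)\le g(s,t)$ we get $y\ge k\ge b$. The table $g-x-y$ is non-negative and has a zero in every column. It is bounded above by $g-x-k$, which has a zero in every row. This settles $\UC$. For $k=h$, the inequality $x\ge a$ gives $y\le h$. So $y=h$ and $(x,y)$ is the output of $\UH$. \qed
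\end{proof}

\begin{lemma}\label{lem:one}
Let an update of $uv$ dominate MPLP, and let $\Delta=D(\theta')-D(\theta)$. Then
\[
\Delta\ge0,\qquad G'_{uv}=G_{uv}-\Delta,\qquad 2e'_u(s)\ge\min_tG_{uv}(s,t)-\Delta ,
\]
and the same holds with $u$ and $v$ exchanged.
\end{lemma}

\begin{proof}
Let $g_0=\min g$. Then $\theta'_u\ge g_0/2$, $\theta'_v\ge g_0/2$ and $\theta'_{uv}\ge0$. At a minimizer of $g$ these three costs add up to $g_0$, so all three bounds are attained. Hence $\Delta=g_0-\min\theta_u-\min\theta_{uv}-\min\theta_v\ge0$. It follows that $G_{uv}=g-g_0+\Delta$ and $G'_{uv}=g-g_0$. Finally, $2e'_u(s)=2\theta'_u(s)-g_0\ge\min_tg(s,t)-g_0$. \qed
\end{proof}

\subsection{The Rate}

\begin{proof}[of Theorem~\ref{thm:rate}]
It suffices to prove~\eqref{eq:local} for $i=0$ and $\eps:=\eps(\theta^0)>0$. We run constraint propagation on the entries of $\theta^0$ with excess below $\eps$, and show that the algorithm keeps pace with it.

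\emph{Propagation.} Let $Q$ be the set of label pairs, and $P_0\subseteq\V\times\Y$ the set of labels, whose excess in $\theta^0$ is at least $\eps$. Obtain $P_{j+1}$ from $P_j$ by adding every $(u,s)$ for which $u$ has a neighbour $v$ such that
\begin{equation}\label{eq:prune}
\text{for all }t\in\Y:\qquad(uv,s,t)\in Q\quad\text{or}\quad(v,t)\in P_j .
\end{equation}
Since there are $N$ labels in total, $P_{N+1}=P_N$. Suppose every node had a label outside $P_N$. The labels outside $P_N$, together with the pairs outside $Q$ that join two of them, would form an arc-consistent set with all excesses below $\eps$. This contradicts the definition of $\eps$. So some node $u^*$ has all its labels in $P_N$.

\emph{Shifted excesses.} At any moment of the run let $\Lambda=D(\theta)-D(\theta^0)\ge0$, and define the non-negative quantities
\[
\hat e_u(s)=e_u(s)+\Lambda,\qquad\hat G_{uv}(s,t)=\hat e_u(s)+e_{uv}(s,t)+\hat e_v(t).
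\]
An update of $uv$ raises $\Lambda$ by $\Delta$. By Lemma~\ref{lem:one} it satisfies
\begin{equation}\label{eq:half}
\hat G'_{uv}\ge\hat G_{uv},\qquad\hat e'_u(s)\ge\tfrac12\min_t\hat G_{uv}(s,t)\ge\tfrac12\hat e_u(s),
\end{equation}
and symmetrically at $v$. It does not decrease $\hat e$ at other nodes and does not change the excess on other edges. Thus in one iteration $\hat e_u(s)$ can decrease at most $d$ times, each time by a factor of at most $2$. Likewise $\hat G_{uv}(s,t)$ can decrease only at the updates of the at most $2(d-1)$ adjacent edges, each time by a factor of at most $2$.

\emph{Induction.} Let $\tau_j=4^{-dj}\eps$. We claim that after $j$ iterations $\hat e\ge\tau_j$ on $P_j$ and $\hat G\ge\tau_j$ on $Q$. This is clear for $j=0$. Assume it for $j$. By the previous paragraph, after the next iteration $\hat e\ge\tau_{j+1}$ on $P_j$ and $\hat G\ge\tau_{j+1}$ on $Q$.

Now let $(u,s)\in P_{j+1}\setminus P_j$, with $v$ as in~\eqref{eq:prune}. At the start of iteration $j+1$ we have $\hat G_{uv}(s,t)\ge\tau_j$ for every $t$. Until $uv$ is updated, $e_{uv}$ stays fixed and each of $\hat e_u,\hat e_v$ loses a factor of at most $2^{d-1}$. So just before that update $\min_t\hat G_{uv}(s,t)\ge2^{1-d}\tau_j$. By~\eqref{eq:half}, just after it $\hat e_u(s)\ge2^{-d}\tau_j$. At most $d-1$ further updates touch $u$, so the iteration ends with $\hat e_u(s)\ge2^{1-2d}\tau_j\ge\tau_{j+1}$. The claim follows.

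After $N$ iterations some label $s$ has $e_{u^*}(s)=0$. As $(u^*,s)\in P_N$, we obtain $\Lambda=\hat e_{u^*}(s)\ge\tau_N=\eps/K$, which is~\eqref{eq:local}. When~\eqref{eq:local} is summed over $i$, each increment $D(\theta^{j+1})-D(\theta^j)\ge0$ is counted at most $N$ times. This gives~\eqref{eq:sum}, and the counting statement is immediate. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:geo}]
We first show that
\begin{equation}\label{eq:gap}
D^*-D(\theta)\le(|\V|+2|\E|)\,\eps(\theta).
\end{equation}
Let $\xi$ attain $\eps(\theta)$. By~\eqref{eq:weak} it suffices to find a fractional labelling supported on labels of excess at most $\eps(\theta)$ and pairs of excess at most $2\eps(\theta)$.

On an acyclic graph, choose a label of $\xi$ at a root of each component and extend it along pairs of $\xi$.

For $|\Y|=2$, let $\omega_u$ be uniform on the labels of $u$ in $\xi$. If both ends of an edge have two such labels, its pairs in $\xi$ contain a perfect matching, and we take $\omega_{uv}$ uniform on that matching. Otherwise the product of $\omega_u$ and $\omega_v$ is supported in $\xi$.

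In the submodular case, which reparametrizations preserve, let $y_u$ be the largest label of $u$ in $\xi$. On each edge $\xi$ contains pairs $(y_u,t)$ and $(s,y_v)$ with $s\le y_u$ and $t\le y_v$. Therefore
\[
e_{uv}(y_u,y_v)\le e_{uv}(y_u,t)+e_{uv}(s,y_v)-e_{uv}(s,t)\le2\eps(\theta).
\]

By~\eqref{eq:local} and~\eqref{eq:gap}, $D^*-D(\theta^{i+N})\le\rho\,(D^*-D(\theta^i))$. With the monotonicity of $D$ this gives the second inequality of the corollary. The first follows from~\eqref{eq:local} and $D(\theta^{i+N})\le D^*$. \qed
\end{proof}

\subsection{Lower Bounds}

A \emph{class edge} is an edge on which the labels of each end are partitioned into non-empty classes, the classes of the two ends are matched one-to-one, and all pairs from matched classes have cost $0$. These pairs are called \emph{allowed} and the others \emph{forbidden}.

\begin{lemma}\label{lem:class}
Let $uv$ be a class edge with $e_u,e_v\le\beta$, on which every forbidden pair costs at least $\beta$. Let $x_\kappa$ and $y_\kappa$ be the minima of $\theta_u$ and $\theta_v$ on the $\kappa$-th matched classes, and let $\delta_\kappa=(y_\kappa-x_\kappa)/2$. Then $\UH$ adds $\delta_\kappa$ to $\theta_u$ on class $\kappa$ and subtracts it from $\theta_v$ on class $\kappa$. Allowed pairs keep cost $0$. A forbidden pair from classes $\kappa,\kappa'$ changes by $|\delta_\kappa-\delta_{\kappa'}|\le\beta$ in absolute value.
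\end{lemma}

\begin{proof}
Use~\eqref{eq:msg} with $x=\theta_u$, $c=\theta_{uv}$ and $y=\theta_v$. If the function added to $c$ in one of the three minimizations varies by at most $\beta$, that minimum is attained at an allowed pair. This applies to $y$, so $m(s)=y_\kappa$ on class $\kappa$. It then applies to $(x-m)/2$, so $\nu(t)=-\delta_\kappa$ on class $\kappa$. It then applies to $-\nu$, so $\mu(s)=\delta_\kappa$ on class $\kappa$. \qed
\end{proof}

The outcome is symmetric in $u$ and $v$, so edge orientations do not matter in this subsection.

\begin{proof}[of Theorem~\ref{thm:sharp}]
Let $\Y=\{0,1,2\}$. A \emph{binary node} $p$ is one whose labels $1$ and $2$ have equal cost and share a class on every edge. Its \emph{value} is $\theta_p(1)-\theta_p(0)$. A \emph{$J$-edge} from a node $u$ to a binary node $p$ is the class edge matching $J\subset\Y$ at $u$ with $\{1,2\}$ at $p$, and $\Y\setminus J$ with $\{0\}$. Between two binary nodes we call the $\{1,2\}$-edge an \emph{equality} and the $\{0\}$-edge an \emph{inequality}.

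The models for (a) and (b) consist of triangles sharing a node $z$. All other nodes are binary. Put $\ell_j=\theta_z(j)-\theta_z(0)$. As long as $0\le\ell_1\le\ell_2$ and Lemma~\ref{lem:class} applies, the updates act linearly:
\begin{itemize}
\item A $\{j\}$-edge from $z$, $j\in\{1,2\}$, replaces $\ell_j$ and the value of the other end by their mean, and keeps $\ell_{3-j}$.
\item A $\{1,2\}$-edge from $z$ replaces $\ell_1$ and the value of the other end by their mean, and keeps $\ell_2-\ell_1$.
\item An equality replaces both values by their mean.
\item An inequality maps the values $(\alpha_1,\alpha_2)$ to $\frac12(\alpha_1-\alpha_2,\ \alpha_2-\alpha_1)$.
\end{itemize}
In each case the forbidden costs change, in absolute value, by as much as the value of a binary end. We use two kinds of triangles, with a parameter $\lambda\ge1$.

The \emph{sink} has $\{1\}$-edges $zp$, $zq$ and an inequality $pq$, updated in this order. The values of $(p,q)$ start at $(1,-1)$. If $\ell_1=8\lambda-3$ beforehand, then $\ell_1$ becomes $4\lambda-1$ and then $2\lambda-1$, and the values end at $(\lambda,-\lambda)$. We also note:
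\begin{itemize}
\item[$(*)$] Every arc-consistent set without forbidden pairs contains label $1$ of $z$.
\end{itemize}
Otherwise it would contain only label $0$ at $p$ and at $q$, which the inequality forbids.

A \emph{$j$-conveyor}, $j\in\{1,2\}$, has a $\{j\}$-edge $zv$, an equality $vw$ and a $\{1,2\}$-edge $zw$. \emph{Loading} it means updating $zv$ and then $vw$. \emph{Unloading} it means updating $zw$. For parameters $0<r<R$, the values of $(v,w)$ start at $(2R-r,R)/\lambda$. Put
\[
S(r,R)=4R-2r-R/\lambda,\qquad S^+(r,R)=2S(r,R)-(2R-r)/\lambda .
\]
Since $S\ge3R-2r$, we have $R<S<S^+$. Loading at $\ell_j=S^+$ lowers $\ell_j$ to $S$ and makes both values $2R-r$. Unloading afterwards at $\ell_1=r$ raises both $\ell_1$ and $\ell_2$ by $R-r$. It leaves the values $(2R-r,R)$, which are $\lambda$ times the initial ones.

In both models the initial unary costs are normalized to have minimum $0$.

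\smallskip
\emph{(a)} Take $\lambda=1$, a sink, and a $2$-conveyor with $(r,R)=(1,5)$, so that $S=13$ and $S^+=17$. An iteration loads the conveyor, updates the sink and unloads the conveyor. The pair $(\ell_1,\ell_2)$ runs through
\[
(5,17)\to(5,13)\to(1,13)\to(5,17),
\]
and all values return to their initial state. No unary excess exceeds $17$, and no update changes a value by more than $4$. Give every forbidden pair the initial cost $\Gamma=17+4T$, where $T=\lfloor4(1/\eta-1)\rfloor$. By induction, forbidden costs stay at least $17$ and Lemma~\ref{lem:class} applies throughout the first $T$ iterations.

Let $i\le T$, and suppose an arc-consistent set has all excesses below $17$ in $\theta^i$. It contains no forbidden pair and omits label $2$ of $z$. Hence it omits labels $1,2$ of $v$, then labels $1,2$ of $w$, and then label $1$ of $z$. This contradicts $(*)$, so $\eps(\theta^i)\ge17$. Both $\UH$ and $\eps$ commute with positive scaling. Dividing by $\Gamma$ gives initial costs in $[0,1]$ and $\eps(\theta^i)\ge17/(17+4T)\ge\eta$.

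\smallskip
\emph{(b)} For $\lambda\in[1,2]$ put
\[
L=8\lambda-3,\qquad r=2\lambda-1,\qquad R_1=\frac{L+2r}{4-1/\lambda}.
\]
Then $R_1\ge3\lambda-\frac54>r$ and $S(r,R_1)=L$. Further put
\[
L^+=S^+(r,R_1),\quad R_2=\lambda L^+,\quad U=S(R_1,R_2),\quad U^+=S^+(R_1,R_2),
\]
so that $0<r<R_1<L<L^+\le R_2<U<U^+$. Take a sink, a $1$-conveyor with parameters $(r,R_1)$ and a $2$-conveyor with parameters $(R_1,R_2)$. An iteration loads the $2$-conveyor, loads the $1$-conveyor, updates the sink, unloads the $1$-conveyor and unloads the $2$-conveyor. The pair $(\ell_1,\ell_2)$ runs through
\begin{align*}
(L^+,U^+)&\to(L^+,U)\to(L,U)\to(r,U)\\
&\to(R_1,\,U+R_1-r)\to(R_2,\,U+R_2-r),
\end{align*}
and $0<\ell_1<\ell_2$ throughout. The iteration multiplies $\ell_1$ and all values by $\lambda$. It does the same to $\ell_2$ if
\[
F(\lambda):=\lambda U^+-(U+R_2-r)=0 .
\]
At $\lambda=1$ we have $U^+-U=R_2-R_1$, so $F(1)=r-R_1<0$. Also $F(2)>0$, because $U^+>U>R_2$. Since $F$ is continuous, it has a root $\lambda\in(1,2)$, which we fix. By linearity, every iteration then multiplies all unary excesses by $\lambda$, as long as Lemma~\ref{lem:class} applies.

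Let $W\ge L^+$ bound all unary excesses occurring in the first iteration. Give every forbidden pair the initial cost $\Gamma=W\sum_{j=0}^T\lambda^j$. By induction, for $i<T$ the lemma applies in iteration $i+1$ with $\beta=W\lambda^i$, and forbidden costs remain at least $W\lambda^T$. In $\theta^T$, label $1$ of $z$ has excess $L^+\lambda^T$. Hence $\eps(\theta^T)\ge L^+\lambda^T$ by $(*)$. Dividing the costs by $\Gamma\le W\lambda^{T+1}/(\lambda-1)$ proves (b) with $\eta_0=L^+(\lambda-1)/(W\lambda)$.

\smallskip
\emph{(c)} Take binary nodes $p_0,\dots,p_n,q_1,\dots,q_n$ and further nodes $z_1,\dots,z_n$. For $j=1,\dots,n$ add a $\{1,2\}$-edge $z_jp_{j-1}$, a $\{1\}$-edge $z_jp_j$, a $\{2\}$-edge $z_jq_j$ and an equality $p_jq_j$. Give cost $1$ to the forbidden pairs, to label $0$ of $p_0$ and to labels $1,2$ of $p_n$. All other costs are $0$, so $D(\theta^0)=0$.

Suppose an arc-consistent set has only entries of cost $0$. If it has only label $0$ at $p_j$, the same follows at $q_j$, then at $z_j$, and then at $p_{j-1}$. Starting from $j=n$ we reach label $0$ of $p_0$, a contradiction. So $\eps(\theta^0)=1$.

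On the other hand, put mass $2^{-j}$ on label $1$ of $p_j$ and of $q_j$, and on each of the labels $1,2$ of $z_j$. Put the remaining mass of each node on label $0$. Matched classes have equal mass, so this extends to a fractional labelling supported on allowed pairs. Its cost is $2^{-n}$, and~\eqref{eq:weak} completes the proof. \qed
\end{proof}

\subsection{Convergence to a Fixed Point}

Call a step $z\to z'$ in $\R^n$ \emph{covered} if every coordinate $i$ with $z'_i<z_i$ has a \emph{witness} $j$, meaning that
\[
z'_j-z_j\ge z_i-z'_i\qquad\text{and}\qquad z'_j\le z'_i .
\]
The next lemma adapts the energy argument of~\cite[Lemma~2.8]{vw} to steps with several witnesses.

\begin{lemma}\label{lem:cover}
If all steps of a bounded sequence in $\R^n$ are covered, then their norms have a finite sum.
\end{lemma}

\begin{proof}
Let $\Phi(z)=\min_\pi\sum_i2^{n-\pi(i)}z_i$, where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. The minimum is attained whenever $\pi$ ranks the coordinates in non-decreasing order. Given a covered step, let $\pi$ rank $z'$ in this way, with rising coordinates first among ties. Then each falling coordinate is ranked after its witness. The weights ranked after $j$ add up to $2^{n-\pi(j)}-1$. Charging each falling coordinate to one witness therefore gives
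\[
\Phi(z')-\Phi(z)\ge\sum_i2^{n-\pi(i)}(z'_i-z_i)\ge\sum_{j:\,z'_j>z_j}(z'_j-z_j)\ge\|z'-z\|_\infty .
\]
Now sum over all steps and use that $\Phi$ is bounded along the sequence. \qed
\end{proof}

\begin{lemma}\label{lem:limit}
A run with update $\UH$, or with update $\UC$, has bounded costs. If the norms of the changes of its unary costs have a finite sum, then it converges with finite length to a fixed point of every edge update, and the limit satisfies node-edge agreement.
\end{lemma}

\begin{proof}
After the first iteration all pairwise costs are non-negative. From then on the smallest unary cost in the model cannot decrease, because $\theta'_u,\theta'_v\ge\frac12\min g$. So all costs are bounded below. For the uniform fractional labelling $\omega>0$ the number $\langle\theta,\omega\rangle$ is invariant, so they are also bounded above.

An update changes its two messages by $\theta'_u-\theta_u$ and $\theta'_v-\theta_v$, and the pairwise table by minus their sum. This gives finite length. Each edge update is continuous and is applied infinitely often along a convergent sequence, so it fixes the limit. Finally, $\eps$ is continuous and $\eps(\theta^i)\to0$ by Theorem~\ref{thm:rate}. \qed
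\end{proof}

\begin{proof}[of Theorem~\ref{thm:two}]
Let the vector $z$ list all unary costs and, for every edge $uv$ with $u<v$, the numbers
\[
\psi_{uv}(s,t)=\theta_{uv}(s,t)+\theta_v(t).
\]
By Lemmas~\ref{lem:cover} and~\ref{lem:limit} it suffices to show that every update after the first iteration is a covered step of $z$.

Consider such an update of $uv$, and write $x=\theta_u$, $y=\theta_v$, $c=\theta_{uv}$, $\psi=\psi_{uv}$. Let $\bar s$ denote the label other than $s$. By maximality, the zeros of the non-negative $2\times2$ table $c$ contain a perfect matching. Renaming the labels of $v$ for this update, we may assume $c(s,s)=0$ for both $s$. In the notation of~\eqref{eq:msg} put
\[
\gamma_s=\tfrac12(m(s)-x(s)),\qquad\delta_s=-\nu(s)=\max\{\gamma_s,\ \gamma_{\bar s}-c(\bar s,s)\}.
\]
Since $c(s,\bar s)+\delta_{\bar s}\ge\max\{\gamma_{\bar s},\gamma_s\}\ge\delta_s$, we have $\mu(s)=\delta_s$. Hence
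\[
x'(s)=x(s)+\delta_s,\qquad y'(s)=y(s)-\delta_s,\qquad\psi'(s,t)=\psi(s,t)-\delta_s .
\]
As $m(s)=\min_t\psi(s,t)$, it follows that
\begin{equation}\label{eq:row}
\min_t\psi'(s,t)-x'(s)=2(\gamma_s-\delta_s)\le0 .
\end{equation}
For a label $s$ with $\delta_s\ne0$ there are three cases.
\begin{itemize}
\item Case \textbf{A}: $\delta_s<0$. Then $x(s)$ falls and the row $\psi(s,\cdot)$ rises by the same amount. By~\eqref{eq:row} the smallest entry of this row is a witness for $x(s)$.
\item Case \textbf{B}: $\delta_s=\gamma_s>0$. Then the row $\psi(s,\cdot)$ falls and $x(s)$ rises by the same amount. By~\eqref{eq:row}, $x'(s)=\min_t\psi'(s,t)$, so $x(s)$ is a witness for the whole row.
\item Case \textbf{C}: $\delta_s>\max\{0,\gamma_s\}$. Then $\delta_s=\gamma_{\bar s}-c(\bar s,s)$, so $\gamma_{\bar s}\ge\delta_s>\gamma_s$ and $\delta_{\bar s}=\gamma_{\bar s}$. Thus $x(\bar s)$ rises by at least $\delta_s$, and $x'(\bar s)=\min_t\psi'(\bar s,t)$. Moreover,
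\begin{align*}
\psi'(s,s)&=y(s)+c(\bar s,s)-\delta_{\bar s}=\psi'(\bar s,s),\\
\psi'(s,\bar s)&\ge y(\bar s)-\delta_{\bar s}=\psi'(\bar s,\bar s).
\end{align*}
So $x(\bar s)$ is a witness for the falling row $\psi(s,\cdot)$.
\end{itemize}
The coordinate $y(t)$ equals $\psi(t,t)$ before and after the update, so it can use the same witness. The only other coordinates that change are the $\psi$-entries of other edges whose larger node is $u$ or $v$. Each of them is a unary cost of $u$ or $v$ plus a fixed non-negative number, so it can use the witness of that unary cost. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:clip}]
Now let $z$ list only the unary costs. Consider an update of $uv$ after the first iteration, and write $x=\theta_u$, $y=\theta_v$. Then $g(s,t)\ge x(s)+y(t)$. Split the update into two steps,
\[
(x,y)\to(\tilde x,k)\to(\theta'_u,\theta'_v),\qquad\tilde x=\min\{\theta'_u,\ \max\{x,a\}\}.
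\]
By the proof of Proposition~\ref{prop:updates}, $a\le\tilde x\le\theta'_u$ and $b\le k\le\theta'_v$. So the intermediate vectors are bounded and nothing falls in the second step. We check that the first step is covered.

Suppose $k(t)<y(t)$. Then $k(t)=h(t)=g(s,t)-a(s)$ for some $s$. Hence $a(s)-x(s)\ge y(t)-k(t)>0$, and $\tilde x(s)=a(s)\le g(s,t)/2\le k(t)$. So label $s$ of $u$ is a witness.

Suppose $\tilde x(s)<x(s)$. Then $\tilde x(s)=\theta'_u(s)=g(s,t)-k(t)$ for some $t$. Hence $k(t)-y(t)\ge x(s)-\tilde x(s)>0$. The definition of $k$ now forces $k(t)=b(t)\le g(s,t)/2\le\tilde x(s)$. So label $t$ of $v$ is a witness.

Lemmas~\ref{lem:cover} and~\ref{lem:limit} complete the proof. \qed
\end{proof}

\subsection{Oscillation with Three Labels}

The construction is a feedback loop. One edge lets the expensive label $2$ drive the cheaper label $1$. Thirty other edges feed label $1$ back into label $2$, with a total gain large enough to sustain an oscillation.

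\begin{proof}[of Theorem~\ref{thm:three}]
Let $\Y=\{0,1,2\}$ and $A=31$, $B=32$, $Z=33$. The edges are $jA$ for $j=1,\dots,30$, together with $AB$ and $BZ$. Define costs $\vartheta$ by $\vartheta_A=(0,30,100)$, $\vartheta_B=(0,40,200)$, zero unary costs at the leaves, and
\[
\vartheta_{jA}=\begin{pmatrix}0&0&1\\64&32&31\\64&32&31\end{pmatrix},\quad
\vartheta_{AB}=\begin{pmatrix}0&200&200\\200&0&200\\200&200&0\end{pmatrix},\quad
\vartheta_{BZ}=\begin{pmatrix}0&200&200\\0&90&90\\200&0&0\end{pmatrix}.
\]
Rows are indexed by the label of the smaller node.

Write the current costs as $\vartheta^\phi$. An update of $uv$ sets $\phi_{u\to v}=\nu$ and $\phi_{v\to u}=\mu$, computed by~\eqref{eq:msg} from
\[
c=\vartheta_{uv},\qquad x=\vartheta_u+\sum_{w\ne v}\phi_{w\to u},\qquad y=\vartheta_v+\sum_{w\ne u}\phi_{w\to v}.
\]
Adding constants to $x$ and $y$ only adds constants to $\mu$ and $\nu$. We may therefore normalize every message to vanish at label $0$, and record it as the pair of its entries at labels $1$ and $2$.

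\smallskip
\emph{The three kinds of updates.}
\begin{itemize}
\item[(i)] On $jA$ we have $x=0$. Let $y=(0,y_1,y_2)$ with $y_1\ge0$ and $y_2\ge33$. Then $m=(0,m_1,m_1)$ with $m_1=\min\{64,32+y_1\}$, and $\nu=(0,0,\min\{1,31-m_1/2\})$. So $\phi_{j\to A}=(0,1)$ if $y_1\le28$, and $\phi_{j\to A}=(0,-1)$ if $y_1\ge32$.
\item[(ii)] On $BZ$ we have $y=0$ and $m=0$. Let $x=(0,x_1,x_2)$ with $180\le x_2\le180+x_1\le400$. Then $\nu=(0,x_2/2,x_2/2)$, and so $\phi_{Z\to B}=(90-x_2/2,\,-x_2/2)$.
\item[(iii)] On $AB$, let all entries of $x$ and $y$ lie in $[0,200]$. Lemma~\ref{lem:class}, applied to $(x,c,y)$ with singleton classes, gives $\nu=-\mu=(x-y)/2$.
\end{itemize}

\emph{Two boxes that map into each other.} A \emph{round} updates the $31$ leaf edges in some order and then $AB$. Call the messages $\phi_{A\to B}$, $\phi_{B\to A}$ and $\phi_{j\to A}$, $j=1,\dots,30$, the \emph{state}. Messages into leaves are never read, and a round overwrites $\phi_{Z\to B}$ before reading it. So the state after a round is a continuous function of the costs and of the state before it.

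For $\sigma=\pm1$ let $X_\sigma$ be the compact box of states with
\begin{gather*}
\phi_{A\to B},\ -\phi_{B\to A}\ \in\ \sigma\,(3,-12)+[-\tfrac12,\tfrac12]\times[-1,1],\\
\phi_{j\to A}\in[-\tfrac1{100},\tfrac1{100}]\times[-\tfrac32,\tfrac32]\qquad(j=1,\dots,30).
\end{gather*}
Start a round in $X_\sigma$, with $\phi_{A\to B}=(f_1,f_2)$. While the state is in $X_\sigma$, an update of $jA$ sees
\[
|y_1-(30-3\sigma)|\le\tfrac12+\tfrac{29}{100}<1,\qquad y_2\ge100-13-29\cdot\tfrac32>33 .
\]
By (i) it sets $\phi_{j\to A}=(0,\sigma)$, which keeps the state in $X_\sigma$. The update of $BZ$ sees $x_1=40+f_1\in[36.5,43.5]$ and $x_2=200+f_2\in[187,213]$. By (ii) it sets $\phi_{Z\to B}=(-10-f_2/2,\,-100-f_2/2)$. The update of $AB$ therefore sees
\[
x=(0,\ 30,\ 100+30\sigma),\qquad y=(0,\ 30-f_2/2,\ 100-f_2/2),
\]
and by (iii) it sets
\[
\phi_{A\to B}=-\phi_{B\to A}=(f_2/4,\ 15\sigma+f_2/4).
\]
Since $|f_2+12\sigma|\le1$, this point is within $1/4$ of $-\sigma\,(3,-12)$ in both coordinates. Thus a round maps $X_\sigma$ into the interior of $X_{-\sigma}$. For $f_2=-12\sigma$ we obtain an exact cycle, in which the excess of $A$ after a round alternates between $(0,33,118)$ and $(0,27,82)$.

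By continuity and compactness, a round maps $X_\sigma$ into $X_{-\sigma}$ also for all costs $\tilde\vartheta$ in an open neighbourhood of $\vartheta$.

\smallskip
\emph{Initial costs.} Fix an edge order. Between two consecutive updates of $AB$ every leaf edge is updated exactly once. Take messages with state in $X_{+1}$ and apply to them, using the costs $\vartheta$, the updates that follow $AB$ in the order. Call the result $\phi^0$. Starting from $\vartheta^{\phi^0}$, the first iteration completes a round at its update of $AB$, and so reaches the interior of $X_{-1}$. After shrinking the neighbourhood, the run from $\theta^0=\tilde\vartheta^{\phi^0}$ also reaches $X_{-1}$ at that moment. These vectors $\theta^0$ form a translate of the neighbourhood, hence an open set.

For each of them, the state after the update of $AB$ in iteration $i$ lies in $X_{(-1)^i}$. The difference $\theta^i_{AB}(0,2)-\theta^i_{AB}(0,0)$ is a constant minus the second entry of $\phi_{A\to B}$, and that entry alternates between $[11,13]$ and $[-13,-11]$. So the difference changes by at least $22$ from $\theta^i$ to $\theta^{i+1}$, for every $i\ge1$. This gives $\|\theta^{i+1}-\theta^i\|_\infty\ge11$. As the same difference equals $e_{AB}(0,2)-e_{AB}(0,0)$, the excess vectors do not converge. \qed
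\end{proof}

\end{document}
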